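# Global Optimality of Consensus-ADMM for Random QCQP Beyond the Exactness of Semidefinite Relaxation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the consensus alternating direction method of multipliers (ADMM) on minimum-norm problems with $n$ real or complex variables and $m$ indefinite Gaussian quadratic constraints. For $m=o(n^{2/3})$, we prove that with probability tending to one the problem has a single local minimizer up to phase. For a sufficiently large fixed penalty, the global optimum is then the only stable fixed point of consensus-ADMM. When the constraints are written with squared slacks, the iteration converges to it linearly from the planted feasible point. Semidefinite relaxation, in contrast, is inexact once $m\gg n^{1/3}$. For real data, we show that the exponent $2/3$ is sharp for the expected number of local minimizers.

**Keywords:** Consensus-ADMM, quadratically constrained quadratic program, global optimality, semidefinite relaxation

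## 1. Introduction

The consensus-ADMM of Huang and Sidiropoulos [1] splits a non-convex quadratically constrained quadratic program (QCQP) into subproblems with one constraint each, which can be solved exactly. It was proposed as an alternative to semidefinite relaxation (SDR), which often fails to return even a feasible point when the constraints are indefinite [2].

The available theory concerns stationarity. In [1], limit points are shown to satisfy the Karush–Kuhn–Tucker (KKT) conditions if the residuals vanish. Huang, So and Zoubir [3] derive monotonicity of the augmented Lagrangian from a bound on the dual increments that they support statistically. They also observe convergence on Gaussian instances started at a planted feasible point. Further results on non-convex ADMM include [4, 5, 6]. None of these says how good the limit is.

For random QCQPs without a signal to recover, global optimality has been established through exactness of SDR. See Burer and Ye [7], and Wang and Kılınç-Karzan [8], who treat Gaussian matrices with $m$ fixed. Such arguments do not reach the instances for which the algorithm was designed, namely those on which SDR fails.

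In this paper, we prove that consensus-ADMM solves such instances exactly throughout the range $n^{1/3}\ll m\ll n^{2/3}$. Since no Lagrangian certificate exists there, we count local minimizers instead. The Kac–Rice formula was used for this purpose for smooth Gaussian fields on the sphere in [9, 10, 11]. Here one must also sum over $2^m$ active sets with relative error $o(1)$, and in the complex case the reduced Hessian belongs to no classical matrix ensemble. We handle the sum by comparison with a convex problem. We handle the Hessian by showing that each constraint multiplies our bound on the count by only $1+O(n^{-2/3})$.

Section 2 describes the model and the algorithm. Section 3 proves the main theorem. Section 4 treats SDR and the sharpness of the exponent, and Section 5 concludes.

*Notation:* $\mathbb F$ is $\mathbb R$ (with $\beta=1$) or $\mathbb C$ (with $\beta=2$), and $a=\beta n$. A phase is a scalar in $\mathbb F$ of modulus one. $H_T$ is the compression of a symmetric matrix $H$ to a real subspace $T$. We set $\det_+M=\det M$ if $M\succ0$, and $\det_+M=0$ otherwise. The positive part $(\cdot)_+$ acts entrywise. The density of $\mathcal N(0,2/a)$ is $\varphi$. The letter $C$ denotes positive absolute constants.

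## 2. Problem Statement and Consensus-ADMM

We consider
$$
\min_{x\in\mathbb F^n}\ \|x\|^2\quad\text{s.t.}\quad x^{\mathrm H}A_ix\le c_i,\quad i=1,\dots,m. \tag{1}
$$
As in [2], the objective is the squared norm and there are no linear terms.

Step i): The data are generated as in [3]. Each $A_i$ is the Hermitian part of a matrix with independent standard $\mathbb F$-Gaussian entries, and
$$c_i=x_{\rm feas}^{\mathrm H}A_ix_{\rm feas}+|v_i|.$$
Here $x_{\rm feas}\in\mathbb F^n$ and $v\in\mathbb R^m$ are standard Gaussian, and all these draws are independent.

Step ii): We write (1) as the minimization of $y^{\mathrm T}Qy$ over $\bigcap_i\mathcal C_i$ in a real Euclidean space, where $y^{\mathrm T}Qy=\|x\|^2$. There are two standard ways to do so.

- *Inequality form:* $y=x$ and $\mathcal C_i=\{x^{\mathrm H}A_ix\le c_i\}$, with $y^{(0)}=x_{\rm feas}$.
- *Slack form:* $y=(x,\sigma)\in\mathbb F^n\times\mathbb R^m$ and $\mathcal C_i=\{x^{\mathrm H}A_ix+\sigma_i^2=c_i\}$, with $y^{(0)}=(x_{\rm feas},(\sqrt{|v_i|})_i)$.

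Step iii): For a fixed $\rho>0$ and $u_i^{(0)}=0$, the iteration of [1], in the order used in [3], is
$$
\begin{aligned}
z_i^{(k+1)}&=P_i\big(y^{(k)}-u_i^{(k)}\big),\\
y^{(k+1)}&=(Q+m\rho I)^{-1}\rho\sum_i\big(z_i^{(k+1)}+u_i^{(k)}\big),\\
u_i^{(k+1)}&=u_i^{(k)}+z_i^{(k+1)}-y^{(k+1)}.
\end{aligned}\tag{2}
$$
Here $P_i$ is the nearest-point map onto $\mathcal C_i$. In both forms, evaluating it is a QCQP with one constraint.

## 3. Convergence Analysis

Let $N$ be the number of local minimizers of (1), counted up to phase.

**Theorem 1.** *With probability at least $1-C(n^{-1/3}+mn^{-2/3})$, the following hold.*

*(a) $N=1$. In particular, every local minimizer is global.*

*(b) For every sufficiently large $\rho$, iteration (2) in slack form converges linearly, and its limit gives a global minimizer of (1).*

*(c) For every sufficiently large $\rho$, the fixed points of (2) in inequality form that belong to global minimizers attract a neighborhood at a linear rate. All other fixed points are unstable.*

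*The threshold on $\rho$ depends on the instance.*

Throughout, $n$ is large and $m/n$ is at most a small absolute constant. Put $W_i=\sqrt{2/n}\,A_i$, and rescale $c$ by the same factor. For a fixed unit vector $h$, the following are independent:

- the scalars $q_i(h)=h^{\mathrm H}W_ih\sim\mathcal N(0,2/a)$;
- the vectors $g_i(h)=W_ih-q_i(h)h\sim\mathcal N(0,I/a)$ in $h^\perp\cong\mathbb R^{a-\beta}$;
- the compressions of the $W_i$ to $h^\perp$.

Let $H$ have the law of such a compression, viewed as a real symmetric matrix. We use two standard facts [12, 13].

**(F1)** Fix $\epsilon>0$ and a Lipschitz function $\psi$. The probability that $a^{-1}\operatorname{tr}\psi(H)$ differs by more than $\epsilon$ from the semicircle average of $\psi$ on $[-2,2]$ is $e^{-\Omega(n^2)}$. Also, $\mathrm P(\|H\|>2+x)\le e^{-nx^2/C}$ for $x\ge\epsilon$.

**(F2)** For the two largest eigenvalues $\ell_1\ge\ell_2$ of $W_i$, the variable $n^{2/3}(\ell_1-2)$ converges in law to the Tracy–Widom variable $\mathrm{TW}_\beta$, and $n^{2/3}(\ell_1-\ell_2)$ is tight.

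The proof also uses three lemmas, which are stated and proved after it.

**Proof of Theorem 1.**

*Step 1: Removing the planted point.* Let $\mathrm P_0$ be the law under which $(W_i)$ and $c$ are independent, with their original marginals. The vector $c$ is obtained from $q(e)$, where $e=x_{\rm feas}/\|x_{\rm feas}\|$, using independent randomness.

Replace $q(e)$ by $rq(e)+\sqrt{1-r^2}\,\zeta$, with $r<1$ and an independent $\zeta\sim\mathcal N(0,2I/a)$. By Mehler's formula, the likelihood ratio of the joint law to the product law then has second moment $\mathrm E(1-r^2|e^{\mathrm H}e'|^2)^{-m}$, where $e'$ is an independent copy of $e$. The variable $|e^{\mathrm H}e'|^2$ is $\mathrm{Beta}(\beta/2,(a-\beta)/2)$. Letting $r\uparrow1$, lower semicontinuity and data processing give
$$
\chi^2(\mathrm P\,\|\,\mathrm P_0)\le\prod_{i=1}^m\frac{a-2i}{a-\beta-2i}-1\le \frac{Cm}{n}.
$$
Hence every event $\mathcal A$ determined by $(W_i)$ and $c$ satisfies
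$$
|\mathrm P(\mathcal A)-\mathrm P_0(\mathcal A)|\le\sqrt{C(m/n)\,\mathrm P_0(\mathcal A)}. \tag{3}
$$
Planted instances have a minimizer, so $\mathrm P_0(N=0)\le Cm/n$.

If $c\ge0$, the feasible set is star-shaped and $N=1$. When counting minimizers below, we therefore work under $\mathrm P_0$ and condition on a vector $c$ with a negative entry.

*Step 2: The expected count.* Let $x=h/\sqrt t$, with $\|h\|=1$, be a critical point of $\|x\|^2$ on the face $\{x^{\mathrm H}W_ix=c_i,\ i\in\mathcal I\}$. Thus $x+\sum_i\lambda_iW_ix=0$, with $\lambda$ supported on $\mathcal I$. Put $\nu=\lambda/\|\lambda\|$, $\theta=1/\|\lambda\|$ and $j=|\mathcal I|-1$. The critical point equations become
$$
\sum_i\nu_ig_i(h)=0,\qquad q(h)=tc-s, \tag{4}
$$
where $s$ vanishes on $\mathcal I$ and $\theta=-t\,\nu^{\mathrm T}c>0$. The unknowns are $h$ modulo phase, $\nu$, $t$ and $s$.

Let $-H$ be the compression of $\sum_i\nu_iW_i$ to $h^\perp$. Let $G$ have the $j$ columns $\sum_i\nu_i'g_i$, where $\nu'$ runs over an orthonormal basis of $\nu^\perp\cap\mathbb R^{\mathcal I}$, and put $T=(\operatorname{range}G)^\perp$. Modulo phase, $T$ is the tangent space of the face, and the reduced Hessian is a positive multiple of $\theta-H_T$.

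Expand the Jacobian of (4) along the columns of $s$, and then along the $\nu$-component of the second equation. Its absolute value is
$$
|\nu^{\mathrm T}c|\left|\det\begin{pmatrix}\theta-H&G\\2G^{\mathrm T}&0\end{pmatrix}\right|
=|\nu^{\mathrm T}c|\,2^j\det(G^{\mathrm T}G)\,|\det(\theta-H_T)|. \tag{5}
$$

The following properties hold for Lebesgue-almost all data, and hence almost surely under both laws.

- Active constraint gradients are linearly independent, by Sard's theorem applied to $c_{\mathcal I}$.
- Critical points on every face are nondegenerate modulo phase. This follows from (5) and parametric transversality, since (4) depends affinely and surjectively on $(W_i)$. By semialgebraicity, there are finitely many of them up to phase.
- No constraint outside $\mathcal I$ is active at these points, since this excludes finitely many values of each remaining $c_i$. Applying this to smaller index sets shows that $\lambda_i\ne0$ for $i\in\mathcal I$.

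Local minimizers are therefore the solutions with $\nu>0$ on $\mathcal I$, $s>0$ off $\mathcal I$, and $\theta-H_T\succ0$. Conditionally on (4), $H$ keeps its law, and $G$ is independent of $H$ with independent $\mathcal N(0,1/a)$ entries. Define
$$
\Psi_j(\theta)=\mathrm E\{\det(G^{\mathrm T}G)\,{\det}_+(\theta-H_T)\},
$$
$$
d\Sigma=2^j\Big(\frac a{4\pi}\Big)^{(m-1)/2}e^{-a\|tc-s+\theta\nu\|^2/4}\,d\theta\,d\nu\,ds .
$$
Integrals against $d\Sigma$ include the sum over nonempty $\mathcal I$ and are restricted by $\nu^{\mathrm T}c<0$, $\theta>0$ and the sign conditions on $\nu$ and $s$. The Gaussian field in (4) is smooth with nondegenerate values, so the weighted Kac–Rice formula [14, Ch. 6] gives
$$
\mathrm E_0\{N\mid c\}=\int\kappa\,\varphi(\theta)\Psi_j(\theta)\,d\Sigma . \tag{6}
$$
Here $\kappa\le e^{Cn}$ is $(a/2\pi)^{(a-\beta)/2}$ times the volume of the unit sphere modulo phase.

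The same formula, applied to the extreme eigenvector of one matrix, shows that $\kappa\varphi(\theta)\det_+(\theta-H)\,d\theta\,d\mathrm P(H)$ is a probability measure. Under it, $(\theta,\lambda_{\max}(H))$ has the law of $(\ell_1,\ell_2)$.

*Step 3: Summing over active sets.* Consider the map
$$(\mathcal I,\theta,\nu,s)\mapsto\zeta=tc-s+2\nu .$$
We have $(\zeta-tc)_+=2\nu$. Thus $t$ is a point at which the convex function $t'\mapsto\|(\zeta-t'c)_+\|$ equals $2$ and has the positive slope $-\nu^{\mathrm T}c$. There is at most one such point, so the map is injective, even across different $\mathcal I$. Its image contains almost every $\zeta$ with $\|\zeta\|<2$.

The Jacobian of this map is $2^j$, and $\|\zeta\|^2=(2-\theta)^2+\|tc-s+\theta\nu\|^2$. Hence $\varphi(2-\theta)\,d\Sigma$ is the pullback of the law $\mathcal N(0,2I/a)$, and
$$
\int\varphi(2-\theta)\,d\Sigma\le1. \tag{7}
$$

We compare (6) with (7). For $\theta\le1.9$, the condition $H_T\prec\theta$ forces $H$ to have at most $j$ eigenvalues above $1.9$. By (F1) and Cauchy–Schwarz, $\Psi_j(\theta)\le e^{-n^2/C}$. By (7), this range contributes at most $e^{-n}$ to (6).

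For $\theta>1.9$, we integrate along the rays $\omega=(\mathcal I,\nu,s/\theta)$. With a suitable measure $d\omega$,
$$
d\Sigma=w_\omega(\theta)\,d\theta\,d\omega,\qquad w_\omega(\theta)=\theta^{m-1-j}e^{-a\alpha\theta^2/4},
$$
where $\alpha=\|tc-s+\theta\nu\|^2/\theta^2$ depends only on $\omega$. Put
$$\bar w_\omega=\int_0^\infty w_\omega(\theta)\varphi(2-\theta)\,d\theta,\qquad d\Pi=\bar w_\omega\,d\omega .$$
Then $\Pi$ is the law, of total mass at most one, of the ray determined by $\zeta$. If $\|\zeta\|<1$, the corresponding $\theta=2-\nu^{\mathrm T}\zeta$ exceeds one, so $\alpha\le\|\zeta\|^2$. Consequently,
$$
\int\min\{\alpha,1\}\,d\Pi\le\mathrm E\|\zeta\|^2=2m/a. \tag{8}
$$

We claim that, for $\theta\ge1.9$,
$$
w_\omega(\theta)\le\big(1+Cm/n+C\min\{\alpha,1\}\big)\,e^{a(2-\theta)^2/4}\,\bar w_\omega . \tag{9}
$$
If $\alpha\le1$, pair the points $\theta\pm x$ in the integral defining $\bar w_\omega$. The arithmetic–geometric mean inequality gives
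$$
\frac{e^{a(2-\theta)^2/4}\bar w_\omega}{w_\omega(\theta)}\ge\int_{-1/2}^{1/2}e^{-(m+a\alpha/4)x^2}\varphi(x)\,dx\ge1-\frac{Cm}n-\frac\alpha2 .
$$
If $\alpha>1$, integrate only over $\theta'\in[\theta-0.5,\theta-0.4]$. There $w_\omega(\theta')\ge2^{-m}e^{0.34a}w_\omega(\theta)$ and $(2-\theta')^2\le(2-\theta)^2+0.36$, so the same ratio exceeds one. This proves (9).

Define
$$
f_j(\theta)=\kappa\varphi(\theta)\Psi_j(\theta)e^{a(2-\theta)^2/4},\qquad Z_j=\int_{\mathbb R}f_j(\theta)\,d\theta .
$$
Then (6) and (9) yield
$$
\mathrm E_0\{N\mid c\}\le e^{-n}+\int\big(1+Cm/n+C\min\{\alpha,1\}\big)Z_j\,d\Pi. \tag{10}
$$

*Step 4: Bounding $Z_j$.* Up to a factor independent of $j$ and $\theta$, the function $f_j$ equals $e^{-a\theta}\Psi_j(\theta)$. Since $\det_+$ is log-concave, Prékopa's theorem shows that $f_0$ is log-concave.

In the variable $x=n^{2/3}(\theta-2)$, the measure $f_0\,d\theta$ is the law of $n^{2/3}(\ell_1-2)$ multiplied by $\exp(\beta n^{-1/3}x^2/4)$. By (F2), it converges on bounded intervals to the law of $\mathrm{TW}_\beta$. Its masses on consecutive unit intervals form a log-concave sequence, so its tails decay exponentially, uniformly in $n$. Therefore
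$$
Z_0-1=\int\big(1-e^{-\beta n^{-1/3}x^2/4}\big)f_0\,d\theta\le Cn^{-1/3}. \tag{11}
$$

Appending a column to $G$ multiplies $\det(G^{\mathrm T}G)$ by $\|g\|^2$, where $g$ is the projection of that column onto $T$. It also replaces $T$ by $T\cap g^\perp$. Lemma 2 below thus gives
$$Z_{j+1}\le\big(1+Cn^{-2/3}+Cj^2/n^2\big)Z_j.$$
Together with (8), (10) and (11), this proves
$$
\mathrm E_0N\le\exp\big(C(n^{-1/3}+mn^{-2/3}+m^3/n^2)\big). \tag{12}
$$
We may assume $m\le n^{2/3}$, since otherwise the theorem is vacuous. Now $\mathrm P_0(N\ge2)\le\mathrm E_0N-1+\mathrm P_0(N=0)$, and (a) follows from (3) and (12).

*Step 5: The iteration.* By Step 2, the feasible set $\mathcal M$ of the slack form is almost surely a smooth manifold with independent constraint normals. The objective has compact sublevel sets on $\mathcal M$.

At a critical point on $\mathcal M$, we have $\lambda_i\sigma_i=0$, and $x$ is critical on the face $\mathcal I=\{i:\sigma_i=0\}$. Up to a positive factor, the Hessian is the direct sum of the reduced Hessian of that face and $\operatorname{diag}(\lambda_i)_{i\in\mathcal I}$. Critical points are therefore nondegenerate modulo phase, and those that are local minima give local minimizers of (1).

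Every gradient flow line on $\mathcal M$ converges, and the stable manifolds of the other critical points are null sets. Given $(A_i)$ and $c$, the point $x_{\rm feas}$ has a density, and hence so does $y^{(0)}$ on $\mathcal M$. Almost surely, the flow from $y^{(0)}$ thus converges to a local minimum. Part (b) follows from (a) and Lemma 3.

For (c), a fixed point of (2) satisfies $x=P_i(x-u_i)$ and $\rho\sum_iu_i=x$, so it is a KKT point. Conversely, for large $\rho$ each KKT point gives one fixed point. Its active multipliers are positive. Near this fixed point, the iteration is therefore unchanged if the active constraints are made equalities and the other $\mathcal C_i$ are replaced by the whole space. There are finitely many KKT points up to phase, so (a) and Lemma 3 give (c). ∎

We now prove the lemmas. For a fixed real subspace $T\subseteq\mathbb R^{a-\beta}$ of codimension $j\le m$, put
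$$
L(T)=\mathrm E\int_{\mathbb R}e^{-a\theta}\,{\det}_+(\theta-H_T)\,d\theta .
$$
Let $\mathrm P_T$ be the law of $(\theta,H)$ obtained by normalizing this integrand, and let $\mathrm E_T$ be its expectation. Put
$$\eta=n^{-2/3},\qquad \delta(\theta)=1-a^{-1}\operatorname{tr}(\theta+\eta-H_T)^{-1}.$$
The first lemma uses Gaussian integration by parts, in the spirit of the loop-equation proofs of local laws [15].

**Lemma 1.** $\ \mathrm E_T\,\delta^2\le C(n^{-2/3}+j^2/n^2)$.

**Proof.** Write $D=\dim T$, $d=D/a$ and $p(\theta)=\det(\theta-H_T)$, and let $\mu_1$ be the largest root of $p$. Extend $R=(\theta-H_T)^{-1}$ and $R_\eta=(\theta+\eta-H_T)^{-1}$ by zero on $T^\perp$.

For symmetric $U$, put $U^J=0$ if $\beta=1$. If $\beta=2$, put $U^J=J^{\mathrm T}UJ$, where $J$ is multiplication by $\sqrt{-1}$. For an independent copy $B$ of $H$ and symmetric $U,V$,
$$
\begin{aligned}
\mathrm E\operatorname{tr}(BUBU)&=a^{-1}\big[(\operatorname{tr}U)^2+\operatorname{tr}U^2-\operatorname{tr}UU^J\big],\\
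\mathrm E\{\operatorname{tr}(BU)\operatorname{tr}(BV)\}&=2a^{-1}\operatorname{tr}\big(U(V+V^J)\big).
\end{aligned}\tag{13}
$$
For a matrix-valued function $F$, integration by parts reads $\mathrm E\operatorname{tr}(HF(H))=\mathrm E\operatorname{tr}(B\,F'(H)[B])$.

Firstly, fix $\theta$ and take $F=pR\,\chi(p/\epsilon)\mathbf 1_{\theta>\mu_1}$, where $\chi$ is smooth, nondecreasing, zero near $0$ and eventually equal to one. The term containing $\chi'$ is nonpositive. By (13),
$$\mathrm E_B\{\operatorname{tr}(BRBR)-(\operatorname{tr}BR)^2\}\le a^{-1}\big[(\operatorname{tr}R)^2-\operatorname{tr}R^2\big]=\frac{p''}{ap}.$$
Since $p\operatorname{tr}(HR)=\theta p'-Dp$, letting $\epsilon\downarrow0$ gives
$$
\mathrm E\{(\theta p'-Dp)\mathbf 1_{\theta>\mu_1}\}\le a^{-1}\mathrm E\{p''\mathbf 1_{\theta>\mu_1}\}.
$$
Multiply by $e^{-a\theta}X^2$, where $X=(\theta-1-d)_+$, and integrate by parts in $\theta$. We have $p(\mu_1)=0$, and the boundary term containing $p'(\mu_1)\ge0$ can be dropped from the right side. Using $\theta-2\le X$, we obtain
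$$
a\,\mathrm E_TX^3\le 2/a+\mathrm E_T\{2(\theta-2)X+X^2\}\le2/a+3\,\mathrm E_TX^2 .
$$
Hence $\mathrm E_TX^3\le Ca^{-2}$, and so $\mathrm E_TX\le C\eta$.

Next, take $F=R_\eta\det_+(\theta-H_T)$, which is locally Lipschitz. Put $S_0=a^{-1}\operatorname{tr}R$ and $S=a^{-1}\operatorname{tr}R_\eta=1-\delta$. Von Neumann's trace inequality gives $\operatorname{tr}R_\eta R_\eta^J\le\operatorname{tr}R_\eta^2$ and
$$\operatorname{tr}RR_\eta^J\le\operatorname{tr}RR_\eta=a(S_0-S)/\eta .$$
Thus (13) yields
$$
\mathrm E_T\{(\theta+\eta)S\}-d\ \ge\ \mathrm E_TS^2-\frac4{a\eta}\mathrm E_T\{S_0-S\}. \tag{14}
$$
Since $S_0=p'/(ap)$, integration in $\theta$ gives $\mathrm E_TS_0=1$ and $\mathrm E_T\{XS_0\}\le\mathrm E_TX$. Also, $(\theta+\eta)S\le(1+d)S+(X+\eta)S_0$. Substituting these relations in (14), we get
$$
\mathrm E_T\delta^2\le C\eta+\Big(1-d+\frac4{a\eta}\Big)\mathrm E_T\delta .
$$
As $1-d=(j+\beta)/a$, the claim follows from Cauchy–Schwarz. ∎

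**Lemma 2.** *If $g\sim\mathcal N(0,I/a)$ in $T$, then*
$$\mathrm E\{\|g\|^2L(T\cap g^\perp)\}\le\big(1+Cn^{-2/3}+Cj^2/n^2\big)L(T).$$

**Proof.** Let $\epsilon=10^{-3}$ and $\psi(x)=1/(2+\epsilon-\min\{x,2\})$. The semicircle average of $\psi$ exceeds $0.96$. Define
$$\mathcal G=\{\lambda_{\max}(H)\le2+\epsilon,\ \operatorname{tr}\psi(H)\ge0.95a\}.$$

We first show that $\mathrm P_{T'}(\mathcal G^c)\le e^{-n/C}$ for every $T'$ of codimension $j+1$. The function $\det_+(\theta-H_{T'})$ decreases in the semidefinite order, whereas $\lambda_{\max}(H)$ increases. The second expression in (13) is nonnegative for $U,V\succeq0$. By the Gaussian covariance interpolation formula, as in [16], this weight is negatively correlated with every increasing function of $\lambda_{\max}(H)$. So (F1) bounds the probability that the first condition fails. The density of $H$ under $\mathrm P_{T'}$, relative to its Gaussian law, is at most $e^{Cn(1+\|H\|)}$. So (F1) and Cauchy–Schwarz handle the second condition.

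At the cost of a factor $(1-e^{-n/C})^{-1}$, we may therefore restrict to $H\in\mathcal G$. Fix such an $H$. Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $H_T$, let $p$ be its characteristic polynomial, and put $d_l=\mu_1-\mu_l$. In an eigenbasis,
$$
p_g(\theta):=\|g\|^2\det(\theta-H_{T\cap g^\perp})=\sum_ig_i^2\prod_{l\ne i}(\theta-\mu_l),\qquad \mathrm E_g\,p_g=p'/a. \tag{15}
$$
The range $\theta>\mu_1$ contributes
$$\int_{\mu_1}^\infty e^{-a\theta}\frac{p'}a\,d\theta=\int_{\mu_1}^\infty e^{-a\theta}p\,d\theta,$$
whose expectation on $\mathcal G$ is at most $L(T)$.

By interlacing, the only other contribution comes from $\theta=\mu_1-x$ with $0<x<d_2$. There
$$p_g=\Big(g_1^2-x\sum_{l\ge2}\frac{g_l^2}{d_l-x}\Big)\prod_{l\ge2}(d_l-x).$$
We use $r_+\le(4/a)e^{ar/4}$, and $(1-b)(1+b/2)^{-1/2}\le e^{-1.2b}$ for $b\in[0,1]$. With $p'(\mu_1)=\prod_{l\ge2}d_l$, these give
$$
\mathrm E_g(p_g)_+\le\frac Ca\,p'(\mu_1)\exp\Big(-1.2\,x\sum_{l\ge2}d_l^{-1}\Big).
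$$
On $\mathcal G$, interlacing gives $\sum_{l\ge2}d_l^{-1}\ge\operatorname{tr}\psi(H)-(j+1)/\epsilon\ge0.9a$. The contribution of $\theta<\mu_1$ is thus at most
$$
Ca^{-2}e^{-a\mu_1}p'(\mu_1). \tag{16}
$$

Lastly, put $\Delta(\theta)=\delta(\theta)_++1/(a\eta)$, which is nondecreasing, and $\Delta_1=\Delta(\mu_1)$. For $0\le x\le1/(a\Delta_1)\le\eta$,
$$
e^{-ax}p(\mu_1+x)\ge x\,p'(\mu_1)\exp\Big(-ax+\sum_{l\ge2}\frac x{d_l+\eta}\Big)\ge e^{-1}x\,p'(\mu_1).
$$
Integrating over this interval shows that (16) is at most $C\int_{\mu_1}^\infty e^{-a\theta}p\,\Delta^2\,d\theta$. The expectation of this bound is $CL(T)\,\mathrm E_T\Delta^2$, and Lemma 1 completes the proof. ∎

The last lemma is an elementary case of the reduction to a normally attracting manifold [17].

**Lemma 3.** *Suppose that each $\mathcal C_i$ is a smooth quadric or the whole space, that all data are phase invariant, and that the normals are independent on $\mathcal M=\bigcap_i\mathcal C_i$. Let $y^\star$ be a critical point of $y^{\mathrm T}Qy$ on $\mathcal M$, nondegenerate modulo phase. Then the following hold for all large $\rho$.*

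*(i) If $y^\star$ is a local minimum, the corresponding fixed points of (2) attract a neighborhood at a linear rate. Otherwise they are unstable.*

*(ii) If $y^\star$ is a local minimum and the gradient flow from $y^{(0)}\in\mathcal M$ converges to it, then $y^{(k)}$ converges linearly to $y^\star$, up to phase.*

**Proof.** Put $\gamma=1/(m\rho)$ and $\xi_i=y+u_i$. For $k\ge1$, iteration (2) reads
$$
\xi_i\mapsto\xi_i-y+P_i(2y-\xi_i),\qquad y=(I+\gamma Q)^{-1}\frac1m\sum_i\xi_i,
$$
and $\xi_i^{(1)}=y^{(0)}$ for every $i$. This map is smooth in $(\xi,\gamma)$ near compact parts of the diagonal copy of $\mathcal M$, which it fixes when $\gamma=0$.

At such a fixed point, its derivative is $(I+R_2R_1)/2$. Here $R_1$ is the reflection in the diagonal, and $R_2$ is the reflection in the product of the tangent spaces of the $\mathcal C_i$. The fixed space of $R_2R_1$ is spanned by the diagonal tangent vectors of $\mathcal M$ and the tuples of normals that sum to zero. The latter vanish by independence. Since $R_2R_1$ is orthogonal, the derivative preserves the orthogonal complement of this fixed space and has norm less than one there.

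Write $\xi=(b,\dots,b)+w$, with $b\in\mathcal M$ and $w$ in that complement. The derivative of the $i$-th component in $\gamma$ is $Qb-2P_i'(b)Qb$. Hence, in local coordinates,
$$
b^+=b-\gamma V(b)+O(\gamma^2+\|w\|^2),\qquad w^+=M(b)w+O(\gamma+\|w\|^2). \tag{17}
$$
Here $V(b)$ is the projection of $Qb$ onto the tangent space of $\mathcal M$, and $\|M(b)\|$ is bounded below one on compact sets. While $b$ stays in a compact set, a bound $\|w\|\le C_1\gamma$ is preserved, where $C_1$ depends on the instance. So $b$ follows the flow $\dot b=-V(b)$ with error $O(\gamma)$ on each bounded time interval.

Near $y^\star$, pass to the quotient by the phase action, unless the action fixes $y^\star$. For $\|w\|\le C_1\gamma$, the Jacobian of (17) is
$$
\begin{pmatrix}I-\gamma V'(b)+O(\gamma^2)&O(\gamma)\\O(\gamma)&M(b)+O(\gamma)\end{pmatrix}.
$$
In orthonormal coordinates, $V'(y^\star)$ is half the Hessian. The fixed point belonging to $y^\star$ lies within $O(\gamma)$ of $(y^\star,0)$. If the Hessian has a negative eigenvalue, the Jacobian at this fixed point has an eigenvalue of modulus greater than one.

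If the Hessian is positive definite, take a small ball about $y^\star$ that does not depend on $\gamma$. Its product with $\{\|w\|\le C_1\gamma\}$ is convex and invariant, and the map contracts it by a factor $1-\Omega(\gamma)$. The distance to the set of fixed points then decays geometrically. So do the step lengths, and hence the phase converges too. This proves (i). In case (ii) the flow enters the ball in finite time, and the iteration follows it there. ∎

## 4. Comparison with SDR and Sharpness

The SDR of (1) minimizes $\operatorname{tr}X$ over $X\succeq0$ subject to $\operatorname{tr}(A_iX)\le c_i$. It is *exact* if its value equals that of (1).

**Theorem 2.**

*(a) If $m/n^{1/3}\to\infty$ and $m=o(n)$, the probability that SDR is exact tends to zero.*

*(b) If $\mathbb F=\mathbb R$ and $m/n^{2/3}\to\tau\in(0,\infty)$, then*
$$
\mathrm E_0N\ \longrightarrow\ e^{\tau^3/192}\,\mathrm E\,e^{-\tau\,\mathrm{TW}_1/4}.
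$$

**Proof.** (a) Almost surely, a feasible instance is strictly feasible, so the dual of the SDR attains its value. Exactness then gives a minimizer with $I+\sum_i\lambda_iW_i\succeq0$, that is, $\theta\ge\mu_1:=\lambda_{\max}(H)$. The bound (10) applies to the number of such minimizers, with $Z_j$ replaced by its restriction $Z_j^+$ to this event.

Let $p(\theta)=\det(\theta-H)$. Iterating (15) gives
$$\mathrm E_G\{\det(G^{\mathrm T}G)\det(\theta-H_T)\}=a^{-j}p^{(j)}(\theta).$$
Write $p(\mu_1+x)=\sum_ip_ix^i/i!$, where all $p_i\ge0$. The Gamma distribution of shape $i+1$ has median at least $i$. Therefore
$$
\int_0^\infty e^{-ax}a^{-j}p^{(j)}(\mu_1+x)\,dx=\sum_{i\ge j}\frac{p_i}{a^{i+1}}\le2\int_{j/a}^\infty e^{-ax}p(\mu_1+x)\,dx .
$$
By the end of Step 2 and (11),
$$Z_j^+\le2\,\mathrm P(\ell_1-\ell_2\ge j/a)+Cn^{-1/3}.$$
Under $\Pi$, the set $\mathcal I$ contains every $i$ with $c_i<0<\zeta_i$. Hence $j\ge m/8$ outside a set of vanishing mass. By (F2), the expected number of these minimizers tends to zero, and (3) transfers the conclusion to $\mathrm P$.

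(b) In the real case, $H_T$ is a Gaussian orthogonal matrix of order $n-1-j$. Let $\pi_{n-j}$ be the density of the largest eigenvalue in order $n-j$, with the same entry variances. Apply the last paragraph of Step 2 in that order, and use $\mathrm E\det(G^{\mathrm T}G)=n^{-j}\Gamma(n)/\Gamma(n-j)$. This gives $\kappa\varphi\Psi_j=K_j\pi_{n-j}$, where
$$
K_j=\Big(\frac2n\Big)^{j/2}\frac{\Gamma((n+1)/2)}{\Gamma((n-j+1)/2)}=\exp\Big(-\frac{j^2}{4n}-\frac{j^3}{12n^2}+o(1)\Big).
$$

The mass of $\Pi$ tends to one. Under $\Pi$, the identity $2\nu=(\zeta-tc)_+$ gives
$$t\|(-c)_+\|=2+O(\|\zeta\|),\qquad \nu=\frac{(-c)_+}{\|(-c)_+\|}+O(\|\zeta\|).$$
Typical entries of $tc$ have size $m^{-1/2}$, while those of $\zeta$ have size $n^{-1/2}$. Thus, in probability, $j/m\to1/2$ and $\nu^{\mathrm T}\zeta=O(n^{-1/3})$. It follows that
$$n\alpha=n\,\frac{\|\zeta\|^2-(\nu^{\mathrm T}\zeta)^2}{(2-\nu^{\mathrm T}\zeta)^2}=\frac m2+O(n^{1/3}).$$

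For such rays, substitute $\theta=2\sqrt{1-j/n}+n^{-2/3}x$. On bounded intervals, $f_j\,d\theta$ converges to $e^{\tau^3/192-\tau x/4}$ times the law of $\mathrm{TW}_1$. Since $f_j$ is log-concave, the total masses converge as in Step 4. The $Z_j$ are uniformly bounded, so (10) gives the upper bound.

For the lower bound, concavity of $\log w_\omega$ gives
$$
\frac{w_\omega(\theta)}{\bar w_\omega}\ge\exp\Big(\frac{n(2-\theta)^2}4-\frac{r^2}n\Big),\qquad r=\frac{m-1-j}\theta-\frac{n\alpha\theta}2+\frac{n(2-\theta)}2 .
$$
For these rays and bounded $x$, the leading terms of $r$ cancel and $r=O(n^{1/3})$. Inserting this in (6) gives the matching lower bound. ∎

**Remark 1.** The two exponents have different origins. A certificate requires a spectral gap of order $m/n$, whereas the actual gap is of order $n^{-2/3}$. Uniqueness of the local minimizer only requires the product of the $m$ factors in Lemma 2 to stay near one.

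**Remark 2.** The limit in (b) exceeds one because $\mathrm E\,\mathrm{TW}_1<0$, and it diverges as $\tau\to\infty$. It has the same form as the crossover found for isotropic fields on the sphere in [10, 11].

## 5. Conclusion

For $n^{1/3}\ll m\ll n^{2/3}$, a Gaussian QCQP has, with high probability, a positive duality gap but no spurious local minimizer. Consensus-ADMM in slack form with a large fixed penalty converges to its global optimum, and in inequality form it has no other stable fixed point.

Four questions remain open. We give no explicit bound on $\rho$ or on the number of iterations. Convergence from the planted point is proved only for the slack form. The linear terms and the random objective matrix used in [3] are not covered. Finally, the exponent $2/3$ is shown to be sharp only for the expected count, with real data and independent right-hand sides.

## References

[1] K. Huang, N. D. Sidiropoulos, Consensus-ADMM for general quadratically constrained quadratic programming, IEEE Trans. Signal Process. 64 (2016).

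[2] O. Mehanna, K. Huang, B. Gopalakrishnan, A. Konar, N. D. Sidiropoulos, Feasible point pursuit and successive approximation of non-convex QCQPs, IEEE Signal Process. Lett. 22 (2015).

[3] H. Huang, H. C. So, A. M. Zoubir, Convergence analysis of consensus-ADMM for general QCQP, arXiv:2205.14884.

[4] Y. Wang, W. Yin, J. Zeng, Global convergence of ADMM in nonconvex nonsmooth optimization, J. Sci. Comput. 78 (2019).

[5] S. M. Harwood, Analysis of the alternating direction method of multipliers for nonconvex problems, Oper. Res. Forum 2 (2021).

[6] X. Xie, L. Yang, Q. Li, Local convergence analysis of ADMM for nonconvex composite optimization, arXiv:2603.20751.

[7] S. Burer, Y. Ye, Exact semidefinite formulations for a class of (random and non-random) nonconvex quadratic programs, Math. Program. 181 (2020), and its published correction.

[8] A. L. Wang, F. Kılınç-Karzan, A geometric view of SDP exactness in QCQPs and its applications, arXiv:2011.07155.

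[9] A. Auffinger, G. Ben Arous, J. Černý, Random matrices and complexity of spin glasses, Comm. Pure Appl. Math. 66 (2013).

[10] Y. V. Fyodorov, P. Le Doussal, Topology trivialization and large deviations for the minimum in the simplest random optimization, J. Stat. Phys. 154 (2014).

[11] Y. V. Fyodorov, High-dimensional random fields and random matrix theory, Markov Process. Related Fields 21 (2015).

[12] G. W. Anderson, A. Guionnet, O. Zeitouni, An Introduction to Random Matrices, Cambridge University Press, 2010.

[13] J. Ramírez, B. Rider, B. Virág, Beta ensembles, stochastic Airy spectrum, and a diffusion, J. Amer. Math. Soc. 24 (2011).

[14] J.-M. Azaïs, M. Wschebor, Level Sets and Extrema of Random Processes and Fields, Wiley, 2009.

[15] P. Bourgade, K. Mody, M. Pain, Optimal local law and central limit theorem for β-ensembles, Comm. Math. Phys. 390 (2022).

[16] L. D. Pitt, Positively correlated normal variables are associated, Ann. Probab. 10 (1982).

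[17] N. Fenichel, Persistence and smoothness of invariant manifolds for flows, Indiana Univ. Math. J. 21 (1971).
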